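\documentclass[runningheads,11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\agr}{\operatorname{agr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cP}{\mathbf{P}}
\newcommand{\NP}{\mathbf{NP}}

\begin{document}
\title{The Complexity of Fully Justified Representation\\ for Fixed Utility Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Fully Justified Representation for Fixed Utility Values}
\institute{}
\maketitle

\begin{abstract}
We ask which utility values make fully justified representation (FJR) hard to satisfy. Baharav, de Raaij, and Totschnig proved $\NP$-hardness for committee elections with additive utilities in $\{0,\dots,5\}$. First, we prove hardness for utilities in $\{0,1,2\}$, and indeed in $\{0,a,b\}$ for any fixed integers $0<a<b$. The same reduction covers participatory budgeting with cost utilities and any two fixed distinct costs. Second, we give a polynomial-time FJR rule for committee elections with utilities in $\{1,\dots,b\}$, for any fixed $b$. Once the committee size exceeds a threshold depending only on $b$, its outcome is in the exact core. With the known algorithms for approval preferences, this gives a dichotomy: for a fixed finite set $U$ of non-negative integers, finding an FJR committee for utilities in $U$ is $\NP$-hard if $0\in U$ and $|U|\ge3$, and takes polynomial time otherwise.

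\keywords{Multi-Winner Voting \and Participatory Budgeting \and Justified Representation \and Core}
\end{abstract}

\section{Introduction}

Whoever organizes a committee election or a participatory budgeting (PB) process has to choose a ballot. Voters may be asked to approve alternatives, to mark them as ``no'', ``fine'', or ``great'', or to award one to five stars. Each format fixes a small set of utility values before any vote is cast. A richer scale lets voters say more, but it may also put a proportional outcome out of computational reach.

The justified representation axioms, which go back to Aziz et al.~\cite{aziz}, make proportionality precise. Peters et al.~\cite{pps} introduced one of the most demanding, \emph{Fully Justified Representation (FJR)}, and proved that it can always be satisfied for additive utilities. For approval preferences it can be satisfied in polynomial time. This is due to Frank and Peters and to Ai for unit costs, and to Teh for general costs; see Neoh and Teh~\cite{nt}, who also achieve FJR \emph{up to one alternative} for general additive utilities. For approval-based committee elections, Becker et al.~\cite{bgp} even compute a committee in the \emph{core}, a stronger requirement.

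On the negative side, Baharav et al.~\cite{brt} proved that exact FJR is strongly $\NP$-hard to satisfy. Their reduction for committee elections uses the utilities $0$, $2$, and $5$, and their reduction for cost utilities uses the costs $2$, $3$, and $5$. Boehmer et al.~\cite{bdku} then proved hardness of the weaker axiom of \emph{Extended Justified Representation (EJR)} for unit costs and utilities given in unary, with only two distinct positive values per instance. Their statement limits how many values occur, but does not prescribe which. These results leave the smallest natural scales unresolved, such as utilities in $\{0,1,2\}$ or cost utilities with costs in $\{1,2\}$.
\begin{center}
\textbf{Question 1.} How far beyond approval preferences can the utility values go before FJR becomes hard?
\end{center}

All of these reductions use voters who get no utility at all from some alternatives. A scale of one to five stars has no such value, and the axioms are not invariant under adding a constant to all utilities.
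\begin{center}
\textbf{Question 2.} Does FJR remain hard in committee elections on a fixed scale that does not contain zero?
\end{center}

\subsection{Contributions}

Section~\ref{sec:hard} answers \textbf{Question 1}: one additional value suffices, whichever it is. For any fixed $0<a<b$, FJR is $\NP$-hard to satisfy in committee elections with utilities in $\{0,a,b\}$, even if all supporters of an alternative value it equally. The alternatives of each value may also be given any fixed cost, so the result covers cost utilities with costs in $\{a,b\}$. This strengthens both strong hardness theorems of~\cite{brt}, and the number of values cannot be lowered unless $\cP=\NP$.

Section~\ref{sec:positive} answers \textbf{Question 2} with an algorithm. For committee elections with utilities in $\{1,\dots,b\}$, where $b$ is fixed, FJR can be satisfied in polynomial time. If the committee size is at least some $k_0=O(b^8\log b)$, the algorithm finds a committee in the core. This contrasts with general additive utilities, for which the core can be empty~\cite{pps}.

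Together with the approval case, these results classify every fixed finite scale in both settings (Table~\ref{tab}).

\begin{theorem}\label{thm:dichotomy}
Fix non-empty finite sets $U\subset\mathbb N$ and $K\subset\mathbb N^+$.
\begin{enumerate}
\item For committee elections with utilities in $U$, finding an FJR outcome is $\NP$-hard if $0\in U$ and $|U|\ge3$. Otherwise it can be done in polynomial time.
\item For PB with cost utilities and costs in $K$, finding an FJR outcome is $\NP$-hard if $|K|\ge2$. Otherwise it can be done in polynomial time.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\caption{Complexity of FJR for a Fixed Finite Utility Set $U$ or Cost Set $K$}\label{tab}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{llll}
\toprule
\textbf{Setting} & \textbf{Values} & \textbf{Earlier work} & \textbf{This paper}\\
\midrule
Unit costs & $0\in U$, $|U|\le2$ & $\cP$, see \cite{nt} & \\
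 & $0\in U$, $|U|\ge3$ & hard if $\{0,2,5\}\subseteq U$ \cite{brt} & always hard (Thm.~\ref{thm:hard})\\
 & $0\notin U$ & & $\cP$ (Cor.~\ref{cor:positive})\\
\midrule
Cost utilities & $|K|=1$ & $\cP$, see \cite{nt} & \\
 & $|K|\ge2$ & hard if $\{2,3,5\}\subseteq K$ \cite{brt} & always hard (Thm.~\ref{thm:hard})\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

Our notation follows~\cite{brt}. In particular, $\mathbb N$ contains $0$, $\mathbb N^+$ does not, and $[x]=\{1,\dots,x\}$.

\subsection{Participatory Budgeting and Committee Elections}

A \emph{PB instance} consists of a set $N$ of $n$ voters, a set $C$ of $m$ alternatives, a budget $B\in\mathbb N^+$, costs $\cost\colon C\to\mathbb N^+$, and utilities $u_i\colon C\to\mathbb N$ for $i\in N$. Costs and utilities extend additively to sets. Voter $i$ \emph{supports} $c$ if $u_i(c)>0$. An \emph{outcome} is a set $W\subseteq C$ with $\cost(W)\le B$, and a \emph{voting rule} maps instances to outcomes.

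In a \emph{committee election}, all costs are $1$; we then write $k$ for $B$ and call outcomes \emph{committees}. An instance has \emph{approval preferences} if all utilities lie in $\{0,1\}$, and \emph{cost utilities} if $u_i(c)\in\{0,\cost(c)\}$ throughout. We call a search problem $\NP$-hard if solving it in polynomial time implies $\cP=\NP$.

\subsection{Fully Justified Representation and the Core}

A non-empty coalition $S\subseteq N$ \emph{can afford} $T\subseteq C$ if $|S|/n\ge\cost(T)/B$.

\begin{definition}[\cite{aziz,pps}]
An outcome $W$ satisfies \emph{FJR} if $\max_{i\in S}u_i(W)\ge\min_{i\in S}u_i(T)$ whenever $S$ can afford $T$. It is in the \emph{core} if, whenever $S$ can afford $T$, some $i\in S$ has $u_i(W)\ge u_i(T)$.
\end{definition}

Every outcome in the core satisfies FJR, and every instance has an FJR outcome~\cite{pps}. We use two known tractable cases.

\begin{proposition}[{\cite[Thm.~4.1 and Prop.~3.3]{nt}}]\label{prop:approval}
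For approval preferences and arbitrary costs, an FJR outcome can be found in polynomial time.
\end{proposition}

\begin{proposition}[{\cite[App.~A.5]{brt}}]\label{prop:small}
For every fixed budget $B$, an FJR outcome can be found in polynomial time.
\end{proposition}

\section{FJR Hardness for Any Two Positive Values}\label{sec:hard}

One reduction handles both committee elections and cost utilities.

\begin{theorem}\label{thm:hard}
Fix $a,b,\kappa_a,\kappa_b\in\mathbb N^+$ with $a<b$. Finding an FJR outcome is $\NP$-hard for PB instances in which every alternative either has cost $\kappa_a$ and utilities in $\{0,a\}$, or has cost $\kappa_b$ and utilities in $\{0,b\}$.
\end{theorem}

We reduce from the following promise problem. Its parameters are integers $r\ge2$ and $d\ge1$ and a number $\gamma\in(0,1)$. Throughout, $t=\max\{2,r-1\}$.

\medskip\noindent
\fbox{\parbox{0.97\linewidth}{\textsc{GapMultiCover}$(r,d,\gamma)$: Given a bipartite graph $G=(L\cup R,E)$ with $L\ne\emptyset$ in which every vertex of $R$ has degree $d$, distinguish between these cases.

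\smallskip
\textbf{Yes:} There is a set $T\subseteq R$ in which every vertex of $L$ has exactly $r$ neighbors.

\textbf{No:} For every $T\subseteq R$, at most $(1-\gamma)\,d|T|/r$ vertices of $L$ have $t$ or more neighbors in $T$.}}

\begin{lemma}\label{lem:gap}
For every $r\ge2$ there are constants $d$ and $\gamma$ for which \textsc{GapMultiCover}$(r,d,\gamma)$ is $\NP$-hard.
\end{lemma}

The lemma is proved in Appendix~\ref{app:gap}. To see why we need a gap, recall the reduction of Baharav et al.~\cite{brt}, on which ours builds. Each of their voters can demand a private alternative worth $5$, and the alternatives that encode a graph are worth $2$. Three graph alternatives are better than the private one and two are worse, so only a genuine triple cover can displace private alternatives. With the values $2$ and $1$, two graph alternatives are already as good as the private one. A rule could then spend its budget on an imperfect cover, which may be easy to find.

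The No case above rules this out: even at the lower threshold $t$, every set of graph alternatives serves fewer voters than it takes to pay for it. We let the voters who are not served claim their share of the budget through \emph{fallback} alternatives worth $b$. In the No case, this leaves so little room that only a bounded number of voters can get more than $b$. In the Yes case, each copy of the graph must contain such a voter, so we take many copies.

\begin{proof}[Theorem~\ref{thm:hard}]
Let $r=\lfloor b/a\rfloor+1\ge2$. Then
\begin{equation}\label{eq:levels}
(t-1)a<b<ra,
\end{equation}
because $(t-1)a$ equals either $a$ or $(\lfloor b/a\rfloor-1)a$. Take $d$ and $\gamma$ from Lemma~\ref{lem:gap}, and fix a multiple $M$ of $d$ with $M\ge r\kappa_bd/\gamma$.

Given $G$, take $M$ disjoint copies of it. For each left vertex of each copy, create $r\kappa_a$ voters. For each right vertex of each copy, create a \emph{graph alternative} of cost $\kappa_a$ that gives utility $a$ to the voters of its $d$ neighbors. For each set of exactly $\kappa_bd$ voters, not necessarily from one copy, create a \emph{fallback alternative} of cost $\kappa_b$ that gives utility $b$ to these voters. All other utilities are $0$. Set $B=n/d$, which is an integer, so that $S$ can afford $T$ exactly if $|S|\ge d\cdot\cost(T)$. Since $\kappa_bd$ is a constant, the construction takes polynomial time.

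Let $W$ be any FJR outcome. We show that at least $M$ voters have $u_i(W)>b$ in the Yes case, and fewer than $M$ in the No case. By Lemma~\ref{lem:gap}, this proves the theorem.

In the Yes case, let $T\subseteq R$ be the promised set. Counting edges gives $r|L|=d|T|$. The $r\kappa_a|L|=d\kappa_a|T|$ voters of any one copy can therefore afford the graph alternatives for $T$ in that copy, which give each of them utility $ra$. By FJR and \eqref{eq:levels}, each of the $M$ copies contains a voter with $u_i(W)>b$.

In the No case, let $W$ contain $g$ graph alternatives and $f$ fallback alternatives, so that $d\kappa_ag+d\kappa_bf\le n$. Let $e$ be the number of voters who support two or more fallback alternatives in $W$. At most $\kappa_bdf-e$ voters support at least one. Applying the promise to each copy, at most $(1-\gamma)\kappa_adg$ voters support $t$ or more graph alternatives in $W$. Every voter in neither of these two sets has utility at most $(t-1)a<b$, and the number of such voters is at least
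\[
n-(\kappa_bdf-e)-(1-\gamma)\kappa_adg\ \ge\ \gamma\kappa_adg+e .
\]
Any $\kappa_bd$ of them could afford their fallback alternative and would witness an FJR violation. Hence $\gamma\kappa_adg+e<\kappa_bd$. A voter with $u_i(W)>b$ supports a graph alternative in $W$ or two fallback alternatives in $W$. The number of these voters is thus at most
\[
r\kappa_adg+e\ \le\ \frac r\gamma\,(\gamma\kappa_adg+e)\ <\ \frac{r\kappa_bd}{\gamma}\ \le\ M,
\]
as required. \qed
\end{proof}

\section{FJR and the Core for Positive Utilities}\label{sec:positive}

We now turn to committee elections in which every voter supports every alternative.

\begin{theorem}\label{thm:core}
For every fixed integer $b\ge2$ there is a threshold $k_0=O(b^8\log b)$ with the following property. In every committee election with utilities in $[b]$ and $k\ge k_0$, the core is non-empty, and a committee in it can be found in deterministic polynomial time.
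\end{theorem}

The idea is to share the cost of each alternative among all voters by personal prices. When all utilities are positive and bounded, a coalition that deviates also confers a substantial benefit on every outsider. This leaves enough slack to round a fractional equilibrium without losing exact stability. Rounding market equilibria has been used before to obtain approximately stable committees~\cite{msww,gsv}.

We may assume $m>k$, as otherwise $W=C$ is in the core. Set
\[
\varepsilon=\frac1{2b^3},\qquad \eta=\frac1{3bk},
\]
and choose $k_0=O(b^8\log b)$ so that all $k\ge k_0$ satisfy
\begin{equation}\label{eq:k0}
\eta\le\varepsilon/4\qquad\text{and}\qquad b^2e^{-k/(64b^8)}\le\varepsilon/k .
\end{equation}
For positive voter weights $y=(y_i)_{i\in N}$, define \emph{scores} and \emph{prices} by
\[
s(c)=\sum_{i\in N}y_iu_i(c),\qquad p_i(c)=\frac nk\cdot\frac{y_iu_i(c)}{s(c)} .
\]
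Then $\sum_ip_i(c)=n/k$ for each $c$. If $y\in[1,b]^N$, then $n\le s(c)\le nb^2$, and so
\begin{equation}\label{eq:prices}
\frac1{b^2k}\le p_i(c)\le\frac{b^2}k .
\end{equation}
Prices extend additively to sets, and linearly to the polytope $Q=\{x\in[0,1]^C:\sum_cx_c=k\}$ of fractional committees.

\subsection{A Certificate for the Core}

\begin{lemma}\label{lem:cert}
Let $y\in[1,b]^N$, and let $W$ be a committee of size $k$ such that
\begin{enumerate}
\item[(a)] $s(c')\le(1+\eta)^2s(c)$ for all $c\in W$ and $c'\notin W$, and
\item[(b)] $\sum_{i\in N}\max\{0,\,p_i(W)-1-\varepsilon\}\le\varepsilon n/k$.
\end{enumerate}
Then $W$ is in the core.
\end{lemma}

\begin{proof}
Suppose that $S$ can afford $T$ and that $u_i(T)>u_i(W)$ for all $i\in S$. Since $u_i(W)\ge k$, we have $b|T|>k$. By \eqref{eq:prices}, every voter $j\in N$ then has $p_j(T)\ge1/b^3=2\varepsilon$.

Let $i\in S$. Utilities are integers, $u_i(W\setminus T)\le bk$, and $(1+\eta)^2<1+1/(bk)$. Therefore
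\[
u_i(T\setminus W)\ge u_i(W\setminus T)+1>(1+\eta)^2u_i(W\setminus T).
\]
With $\tau=\min_{c\in W}s(c)$, condition (a) gives
\[
p_i(T\setminus W)\ge\frac nk\cdot\frac{y_iu_i(T\setminus W)}{(1+\eta)^2\tau}>\frac nk\cdot\frac{y_iu_i(W\setminus T)}{\tau}\ge p_i(W\setminus T).
\]
So $p_i(T)>p_i(W)$ for all $i\in S$.

Put $H=(k-|T|)n/k$. Affordability means $|N\setminus S|\le H$. As $\sum_{j\in N}(p_j(W)-p_j(T))=H$, we get
\[
\sum_{j\notin S}\bigl(p_j(W)-p_j(T)\bigr)>H .
\]
In particular $S\ne N$, so $H>0$ and hence $H\ge n/k$. But by (b) and $p_j(T)\ge2\varepsilon$, the left-hand side is at most $(1-\varepsilon)|N\setminus S|+\varepsilon n/k\le H$, a contradiction. \qed
\end{proof}

\subsection{Computing and Rounding a Fractional Certificate}

The next lemma finds an approximate Lindahl equilibrium. The function that we minimize is essentially the Lagrangian dual of the convex program of Kroer and Peters~\cite{kp}. We give a direct proof to obtain the form of approximation that we need.

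\begin{lemma}\label{lem:frac}
In polynomial time, one can find rational $y\in[1,b]^N$ and $x\in Q$ such that $p_i(x)\le1+\eta$ for all $i$, and $s(c')\le(1+\eta)^2s(c)$ whenever $x_c>0$ and $x_{c'}<1$.
\end{lemma}

\begin{proof}
For $z\in\mathbb R^N$, let $\osc(z)=\max_iz_i-\min_iz_i$ and
\[
\Lambda(z,x)=\frac nk\sum_{c\in C}x_c\ln\Bigl(\sum_{i\in N}e^{z_i}u_i(c)\Bigr)-\sum_{i\in N}z_i,\qquad F(z)=\max_{x\in Q}\Lambda(z,x).
\]
The function $F$ is convex and is unchanged when a constant is added to all $z_i$. Moreover, $F(z)\ge n\max_iz_i-\sum_iz_i\ge\osc(z)$. So $F$ has a minimizer $z^*$. Write $s^*$ and $p^*$ for the scores and prices of the weights $y_i^*=e^{z_i^*}$.

Since $\Lambda$ is affine in $x$, the subgradients of $F$ at $z^*$ are the vectors $\nabla_z\Lambda(z^*,x)$ for which $x$ maximizes $\Lambda(z^*,\cdot)$ over $Q$. Thus some maximizer $x^*$ has $\nabla_z\Lambda(z^*,x^*)=0$, which says that $p_i^*(x^*)=1$ for all $i$. Hence $y_i^*\sum_cx_c^*u_i(c)/s^*(c)$ does not depend on $i$, and any two weights $y_i^*$ are within a factor $b$. We may therefore assume $z^*\in[0,\ln b]^N$.

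At any point of this box, the second derivative of $\Lambda(\cdot,x^*)$ in a direction $w$ is $\frac nk\sum_cx_c^*\Var_c(w)$. Here $\Var_c(w)$ is the variance of $w_i$ when $i$ is drawn with probability proportional to $e^{z_i}u_i(c)$. Each of these probabilities is at least $1/(nb^2)$, so $\Var_c(w)\ge\osc(w)^2/(2nb^2)$. By Taylor's theorem, every $z$ in the box satisfies
\begin{equation}\label{eq:strong}
F(z)-F(z^*)\ge\Lambda(z,x^*)-\Lambda(z^*,x^*)\ge\frac{\osc(z-z^*)^2}{4b^2}.
\end{equation}

A convex function that can be evaluated to any precision in polynomial time can be minimized over a box, to any precision, in polynomial time~\cite[Thm.~4.3.13]{gls}. We can evaluate $F$ by taking the $k$ largest scores, and $F$ is $2n$-Lipschitz in the maximum norm, so rounding its argument is harmless. We can thus compute a rational $y\in[1,b]^N$ with $F(\ln y)\le F(z^*)+\eta^2/(16b^2)$. By \eqref{eq:strong}, $\osc(\ln y-z^*)\le\eta/2\le\ln(1+\eta)$. Rescaling $y^*$ changes neither $p^*$ nor the order of the scores $s^*$, so we may assume $y^*\le y\le(1+\eta)y^*$. Then
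\[
s^*(c)\le s(c)\le(1+\eta)s^*(c)\qquad\text{and}\qquad p_i(c)\le(1+\eta)p_i^*(c).
\]

Let $\tau$ and $\tau^*$ be the $k$-th largest values of $s$ and $s^*$, so that $\tau^*\le\tau\le(1+\eta)\tau^*$. Consider the following linear constraints on $x\in Q$:
\[
x_c=1\ \text{ if } s(c)>(1+\eta)\tau,\qquad x_c=0\ \text{ if } s(c)<\frac{\tau}{1+\eta},\qquad p_i(x)\le1+\eta\ \text{ for all } i.
\]
The first condition on $c$ implies $s^*(c)>\tau^*$, and the second implies $s^*(c)<\tau^*$. So the maximizer $x^*$ meets all constraints. Linear programming finds some solution $x$, and every solution has the required properties. \qed
\end{proof}

It remains to round $x$. We use pipage rounding~\cite{as}, guided by a concave pessimistic estimator as in~\cite{ho}.

\begin{proof}[Theorem~\ref{thm:core}]
Take $y$ and $x$ from Lemma~\ref{lem:frac}. Let $\lambda=\varepsilon k/(4b^2)$, so that $\lambda p_i(c)\le\varepsilon/4$ by \eqref{eq:prices}, and define
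\[
\Phi(x)=\sum_{i\in N}\prod_{c\in C}\bigl(1+\lambda p_i(c)x_c\bigr).
\]
Initially, $\Phi(x)\le\sum_ie^{\lambda p_i(x)}\le ne^{\lambda(1+\varepsilon/4)}$ by \eqref{eq:k0}.

While $x$ is not integral, it has two fractional coordinates. Raising one and lowering the other by the same amount traces a segment in $Q$. On this segment, each product in $\Phi$ is a quadratic with negative leading coefficient, so $\Phi$ is concave. We move to an endpoint at which $\Phi$ is no larger. This makes another coordinate integral, leaves integral coordinates alone, and preserves a common denominator. After at most $m$ steps, $x$ is the indicator vector of a committee $W$ of size $k$. Members of $W$ started with $x_c>0$ and non-members with $x_c<1$, so condition (a) of Lemma~\ref{lem:cert} holds.

For (b), we use $\ln(1+w)\ge w/(1+\varepsilon/4)$ for $0\le w\le\varepsilon/4$. A voter with $p_i(W)>1+\varepsilon$ contributes at least
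\[
\exp\Bigl(\lambda\,\frac{1+\varepsilon}{1+\varepsilon/4}\Bigr)\ge e^{\lambda(1+\varepsilon/2)}
\]
to the final value of $\Phi$. There are thus at most $ne^{-\lambda\varepsilon/4}=ne^{-k/(64b^8)}$ such voters. Each has $p_i(W)\le b^2$ by \eqref{eq:prices}, so (b) follows from \eqref{eq:k0}. By Lemma~\ref{lem:cert}, $W$ is in the core. \qed
\end{proof}

Proposition~\ref{prop:small} handles the finitely many committee sizes $k<k_0$.

\begin{corollary}\label{cor:positive}
For every fixed $b$, an FJR outcome of a committee election with utilities in $[b]$ can be found in polynomial time.
\end{corollary}

\begin{remark}
Positivity alone is not enough. Replace every utility $u$ of a committee election by $(k+1)u+1$. If $u_i(T)>u_j(W)$ for a committee $W$, this inequality survives the change, and so does every violation of FJR or of the core. By Theorem~\ref{thm:hard}, FJR is therefore hard for positive utilities as large as $2k+3$. Likewise, the election with an empty core from~\cite{pps} can be made positive, so Theorem~\ref{thm:core} needs some lower bound on $k$ in terms of $b$.
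\end{remark}

We can now assemble the classification.

\begin{proof}[Theorem~\ref{thm:dichotomy}]
If $\{0,a,b\}\subseteq U$ with $0<a<b$, apply Theorem~\ref{thm:hard} with $\kappa_a=\kappa_b=1$. If $\{a,b\}\subseteq K$ with $a<b$, apply it with $\kappa_a=a$ and $\kappa_b=b$. If $0\notin U$, apply Corollary~\ref{cor:positive}. In the remaining cases, all utilities lie in $\{0,a\}$ for a single $a>0$. Dividing them by $a$ does not affect FJR, so Proposition~\ref{prop:approval} applies. \qed
\end{proof}

\section{Discussion}

Among fixed finite scales that contain zero, approval ballots are the most expressive for which exact FJR committees can be found efficiently, unless $\cP=\NP$. In particular, the ``up to one alternative'' in the guarantee of Neoh and Teh~\cite{nt} cannot be dropped for utilities in $\{0,1,2\}$, or for cost utilities with costs in $\{1,2\}$. Fixed scales without zero are tractable, but part of the reason is that the axiom asks less there: every voter is credited with utility for every selected alternative. This should be kept in mind when star ratings are translated into utilities.

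Several questions remain open. Our reduction uses coalitions whose members support different alternatives, so it does not settle the complexity of EJR for utilities in $\{0,1,2\}$. Our algorithm uses unit costs, through the bound $H\ge n/k$ and the comparison of scores in Lemma~\ref{lem:cert}, and we do not classify PB with several costs and a fixed scale without zero. Finally, we have not tried to optimize $k_0$, and it would be interesting to know the smallest committee size from which the core is always non-empty for utilities in $[b]$.

\appendix
\section{Gap Multi-Cover is NP-hard}\label{app:gap}

We prove Lemma~\ref{lem:gap}. The outline is that of Feige's reduction for maximum coverage~\cite{feige}; see~\cite{bfgg} for a related reduction for multi-coverage. Two features of our problem need extra care. First, the No case concerns sets $T$ of every size, so all error terms must be proportional to $|T|$. For this we use a relative notion of soundness and its product property, both adapted from Dinur and Steurer~\cite{ds}. Second, two labels of one variable must rarely cover the same vertices, for which we use Khot's notion of smoothness~\cite{khot}.

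Only the following two results are used without proof.
\begin{itemize}
\item \emph{Gap 3SAT-5}~\cite[Prop.~2.1.2]{feige}. In a 3SAT-5 formula, every clause has three literals on distinct Boolean variables, and every Boolean variable occurs in exactly five clauses. There is $\delta\in(0,1)$ such that it is $\NP$-hard to distinguish satisfiable 3SAT-5 formulas from \emph{$\delta$-unsatisfiable} ones, in which every assignment violates at least a $\delta$-fraction of the clauses.
\item \emph{Explicit expanders} (see~\cite[Sect.~2]{dinur}). There are constants $D\in\mathbb N^+$ and $\rho\in(0,1]$ such that a $D$-regular multigraph with normalized spectral gap at least $\rho$ can be built in polynomial time on any finite set $X$. We view it as a list of $D|X|$ ordered pairs, with each element appearing $D$ times in each place. For every $\mu\colon X\to\mathbb R$, a uniformly random pair $(x,x')$ from the list satisfies $\Ex(\mu(x)-\mu(x'))^2\ge2\rho\Var(\mu)$.
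\end{itemize}
All expectations over finite sets are uniform.

\subsection{Smooth Projection Systems}

A \emph{projection system} $P$ has finite sets $X$ of \emph{variables}, $\Sigma$ of \emph{labels}, $\Gamma$ of \emph{symbols}, $V$ of \emph{tests}, and $I$ of \emph{slots}. Each pair $(v,i)\in V\times I$ carries a variable $x_{v,i}$ and a map $\pi_{v,i}\colon\Sigma\to\Gamma$. Every variable must be carried by the same number of pairs, called the \emph{degree}. For $h\colon X\times\Sigma\to\mathbb R_{\ge0}$, define
\[
\bar h(x)=\sum_{\alpha\in\Sigma}h(x,\alpha),\qquad
(Ph)(v,g)=\Ex_{i\in I}\sum_{\alpha:\,\pi_{v,i}(\alpha)=g}h(x_{v,i},\alpha),\qquad
\agr_P(h)=\Ex_{v\in V}\sum_{g\in\Gamma}(Ph)(v,g)^2 .
\]
We call $P$
\begin{itemize}
\item \emph{satisfiable} if there is $\sigma\colon X\to\Sigma$ such that, for each test $v$, the symbol $\pi_{v,i}(\sigma(x_{v,i}))$ is the same for all slots $i$;
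\item \emph{$\xi$-smooth} if, for every variable $x$ and all labels $\alpha\ne\alpha'$, at most a $\xi$-fraction of the pairs $(v,i)$ carrying $x$ have $\pi_{v,i}(\alpha)=\pi_{v,i}(\alpha')$;
\item \emph{$\theta$-sound} if $\agr_P(h)\le\theta\,\Ex_x\bar h(x)^2$ for all $h\ge0$.
\end{itemize}

\begin{lemma}\label{lem:system}
For every $\xi>0$, a 3SAT-5 formula can be turned in polynomial time into a $\xi$-smooth projection system whose degree and sets $\Sigma,\Gamma,I$ depend only on $\xi$. The system is satisfiable if the formula is, and it is $\xi$-sound if the formula is $\delta$-unsatisfiable.
\end{lemma}

\begin{proof}
We build a base system with soundness bounded away from $1$, and then take a power of it.

\emph{The base system.} Let $X$ be the set of clauses, $I=\{1,2\}$, and $\Sigma=\Gamma=\{0,\dots,6\}$. The labels of a clause stand for its seven satisfying assignments. There are three kinds of tests.
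\begin{enumerate}
\item For each Boolean variable and each ordered pair $(x,x')$ of clauses containing it, possibly with $x=x'$, there is a \emph{consistency test} on $(x,x')$. Both of its maps return the value, $0$ or $1$, of that Boolean variable.
\item For each pair $(x,x')$ of the expander on $X$, there is an \emph{expander test} on $(x,x')$. Both of its maps are constantly $0$.
\item For each $x$, there are $J$ \emph{identity tests} on $(x,x)$. Both of their maps are the identity.
\end{enumerate}
Each clause appears $\Delta=15+D+J$ times in each slot, and $|V|=\Delta|X|$. We choose the constant $J$ so that $(15+D)/\Delta\le\xi$, which makes the system $\xi$-smooth. A satisfying assignment of the formula clearly makes the system satisfiable.

\emph{Soundness of the base system.} Let the formula be $\delta$-unsatisfiable, let $h\ne0$, and write $\mu=\bar h$. By scaling, assume $\Ex\mu^2=1$. For fixed $\mu$, the possible $h$ form a product of simplices, on which the convex function $\agr_P$ is maximized at a vertex. So we may assume that there is $\sigma\colon X\to\Sigma$ with $h(x,\sigma(x))=\mu(x)$ for all $x$.

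For a test $v$ on $(x,x')$, say that $v$ \emph{fails} if $\sigma$ produces different symbols in its two slots. Let $w(v)=\mu(x)^2+\mu(x')^2$ if $v$ fails, and $w(v)=(\mu(x)-\mu(x'))^2$ otherwise. In both cases, $\sum_g(Ph)(v,g)^2=\frac12(\mu(x)^2+\mu(x')^2)-\frac14w(v)$. Hence
\[
\agr_P(h)=1-\frac1{4\Delta|X|}\sum_{v\in V}w(v).
\]
If $\Var(\mu)\ge\delta/8$, the expander tests contribute at least $2\rho D|X|\Var(\mu)\ge\rho\delta|X|/4$ to the sum.

Otherwise, let $Z$ be the set of clauses that occupy the first slot of a failing consistency test. Give each Boolean variable the value that $\sigma$ assigns to it in one fixed clause containing it. The label of a clause outside $Z$ agrees with this assignment, so that clause is satisfied. Thus $|Z|\ge\delta|X|$. Since $\mu(x)^2\ge\frac12(\Ex\mu)^2-(\mu(x)-\Ex\mu)^2$ and $(\Ex\mu)^2=1-\Var(\mu)$, the consistency tests contribute at least
\[
\sum_{x\in Z}\mu(x)^2\ge|X|\Bigl(\frac\delta2\bigl(1-\Var(\mu)\bigr)-\Var(\mu)\Bigr)\ge|X|\Bigl(\frac\delta2-2\Var(\mu)\Bigr)\ge\frac{\delta|X|}4 .
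\]
In both cases $\agr_P(h)\le\theta:=1-\rho\delta/(16\Delta)$, so the base system is $\theta$-sound.

\emph{Products.} The product $P\otimes P'$ of two systems is obtained by taking the Cartesian product of each of the five sets, with variables and maps assigned coordinatewise. Degrees multiply, and satisfiability is preserved. So is $\xi$-smoothness, because two distinct labels differ in some coordinate, and their symbols can only be equal if they are equal in that coordinate.

Suppose that $P$ is $\theta$-sound and $P'$ is $\theta'$-sound. Given $h\ge0$ for the product, define
\[
h_{v',g'}(x,\alpha)=\bigl(P'\,h((x,\cdot),(\alpha,\cdot))\bigr)(v',g'),\qquad
h_x(x',\alpha')=\sum_{\alpha}h((x,x'),(\alpha,\alpha')).
\]
By linearity, $\bar h_{v',g'}(x)=(P'h_x)(v',g')$. Therefore
\[
\agr_{P\otimes P'}(h)=\Ex_{v'}\sum_{g'}\agr_P(h_{v',g'})
\le\theta\,\Ex_x\agr_{P'}(h_x)\le\theta\theta'\,\Ex_{x,x'}\bar h(x,x')^2,
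\]
so the product is $\theta\theta'$-sound. We output the $q$-fold power of the base system, where $q$ is a constant with $\theta^q\le\xi$. \qed
\end{proof}

\subsection{A Binomial Inequality}

The gap comes from the following fact. A random cover reaches the threshold $t$ less efficiently than a perfect cover reaches $t+1$.

\begin{lemma}\label{lem:bin}
For all integers $t\ge2$ and $\nu\ge1$, we have $\Pr[\Bin(\nu,\frac14)\ge t]<\dfrac{\nu}{4(t+1)}$.
\end{lemma}

\begin{proof}
The claim is trivial for $\nu<t$, so let $\nu\ge t$. Write $q_j=\Pr[\Bin(\nu-1,\frac14)=j]$. Then $\Pr[\Bin(\nu,\frac14)=j+1]=\frac\nu4\cdot\frac{q_j}{j+1}$, so we must show that
\[
1-\sum_{j\ge t-1}\frac{t+1}{j+1}\,q_j=\sum_{j\le t-2}q_j-\frac{q_{t-1}}t+\sum_{j\ge t+1}\frac{j-t}{j+1}\,q_j
\]
is positive. It suffices to show $q_{t-2}+q_{t+1}/(t+2)>q_{t-1}/t$. Let $\omega=(\nu-t+1)/3>0$. We multiply by $t/q_{t-1}$ and use $3(j+1)q_{j+1}=(\nu-1-j)q_j$. The inequality becomes
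\[
\frac{t(t-1)}\omega+\frac{(\omega-\frac13)(\omega-\frac23)}{(t+1)(t+2)}>1 .
\]
The second term is non-negative because $3\omega$ is an integer. So we are done if $\omega<t(t-1)$. Otherwise $\omega\ge2$, and $(\omega-\frac13)(\omega-\frac23)\ge\omega^2/2$. Split the first term into two halves and apply the inequality of arithmetic and geometric means. The left-hand side is at least
\[
3\Bigl(\frac{(t-1)^2}8\cdot\frac t{t+1}\cdot\frac t{t+2}\Bigr)^{1/3}\ge\frac3{24^{1/3}}>1,
\]
which completes the proof. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gap}}

\begin{proof}
Fix $r\ge2$, and note that $t+1\ge r$. By Lemma~\ref{lem:bin}, there is $\gamma\in(0,\frac14]$ such that
\begin{equation}\label{eq:gamma}
\Pr[\Bin(\nu,\tfrac14)\ge t]\le(1-2\gamma)\frac\nu{4r}\qquad\text{for all }\nu\in\{0,\dots,8r\}.
\end{equation}
Given a 3SAT-5 formula, apply Lemma~\ref{lem:system} with $\xi=\gamma/(128r^3)$ to obtain a system $P$.

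\emph{The graph.} Let $R=[4r]\times X\times\Sigma$, and call the first coordinate of a right vertex its \emph{position}. A \emph{frame} is a tuple $f=(v,i_1,\dots,i_{4r})\in V\times I^{4r}$. The vertex $(j,x,\alpha)$ is \emph{visible} in $f$ if $x=x_{v,i_j}$, and its \emph{symbol} in $f$ is then $\pi_{v,i_j}(\alpha)$. Let $L$ consist of all pairs $(f,\varphi)$, where $f$ is a frame and $\varphi$ maps each symbol in $\Gamma$ to an $r$-element subset of $[4r]$. We join $(f,\varphi)$ to each vertex that is visible in $f$ and whose position $j$ and symbol $g$ satisfy $j\in\varphi(g)$.

A right vertex is visible in a $1/|X|$ fraction of the frames, and $j\in\varphi(g)$ holds for a quarter of the maps $\varphi$. So all right vertices have degree
\[
d=\frac{|L|}{4|X|}=\frac{|V|}{4|X|}\,|I|^{4r}\binom{4r}r^{|\Gamma|}.
\]
As $|V|/|X|$ is the degree of $P$ divided by $|I|$, the number $d$ depends only on $r$. The graph can be built in polynomial time.

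\emph{Satisfiable formulas.} Let $\sigma$ satisfy $P$, and let $T=\{(j,x,\sigma(x)):j\in[4r],\,x\in X\}$. In any frame $f$, exactly one member of $T$ is visible in each position, and all of these have the same symbol $g$. Thus $(f,\varphi)$ has exactly $|\varphi(g)|=r$ neighbors in $T$. This is the Yes case.

\emph{$\delta$-unsatisfiable formulas.} Let $T\subseteq R$ be arbitrary, and put $\beta=|T|/(4r|X|)$, so that $\beta|L|=d|T|/r$. We must show that a random $(f,\varphi)\in L$ has $t$ or more neighbors in $T$ with probability at most $(1-\gamma)\beta$.

Let $\nu(f)$ be the number of members of $T$ visible in $f$. Then $\Ex_f\nu(f)=|T|/|X|=4r\beta$. Say that $f$ \emph{clashes} if $\nu(f)\le8r$ and two distinct visible members of $T$ have the same symbol. For every frame $f$ that does not clash,
\begin{equation}\label{eq:noclash}
\Pr_\varphi\bigl[(f,\varphi)\text{ has at least $t$ neighbors in }T\bigr]\le(1-2\gamma)\frac{\nu(f)}{4r}.
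\end{equation}
Indeed, if $\nu(f)>8r$, the right-hand side is at least $1$. Otherwise the visible members of $T$ have distinct symbols. The values of $\varphi$ at distinct symbols are independent, so the number of neighbors has distribution $\Bin(\nu(f),\frac14)$, and \eqref{eq:gamma} applies. By \eqref{eq:noclash}, frames that do not clash contribute at most $(1-2\gamma)\beta$ to the probability. It remains to show that a random frame clashes with probability at most $\gamma\beta$.

For $j\in[4r]$, let $h_j(x,\alpha)=1$ if $(j,x,\alpha)\in T$ and $T$ has at most $8r$ members of the form $(j,x,\cdot)$. Let $h_j(x,\alpha)=0$ otherwise. In a frame that clashes, every visible $(j,x,\alpha)\in T$ has $h_j(x,\alpha)=1$, so it suffices to count pairs of such vertices with equal symbols. Put $A_j=\Ex_x\bar h_j(x)^2$. Since $\bar h_j\le8r$,
\[
\sum_jA_j\le8r\,\frac{|T|}{|X|}=32r^2\beta .
\]
The pair $(v,i_j)$ of a random frame is uniform in $V\times I$. By smoothness, the expected number of pairs within position $j$ is therefore at most $\xi A_j$. For positions $j\ne j'$, the slots $i_j$ and $i_{j'}$ are independent. By soundness, the expected number of pairs between these positions is
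\[
\Ex_v\sum_g(Ph_j)(v,g)\,(Ph_{j'})(v,g)\le\frac{\agr_P(h_j)+\agr_P(h_{j'})}2\le\xi\,\frac{A_j+A_{j'}}2 .
\]
Summing over all positions and all unordered pairs of positions, a random frame clashes with probability at most
\[
\Bigl(1+\frac{4r-1}2\Bigr)\xi\sum_jA_j\le4r\xi\cdot32r^2\beta=\gamma\beta .
\]
This establishes the No case. \qed
\end{proof}
\end{document}
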